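# Causal Discovery Under Severe Hard Selection: The Exact Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard selection leaves the score of a distribution unchanged, and Qiu et al. (2026) use this fact to learn additive noise models (ANMs) from truncated data. We determine how many samples any method needs as the retained fraction $\rho$ tends to zero. We consider generic smooth ANMs with log-concave noise, in any fixed dimension, selected inside a bounded window. In the worst case, $\rho^{-8}$ retained samples are necessary and $\rho^{-8-o(1)}$ are sufficient. The exponent is 8 precisely when an explicit third-order expression in the log-density has a zero, and it is at most 6 otherwise. If the mechanisms are known to be linear, or the noise is known to be Gaussian, the worst-case exponent is exactly 6. The lower bounds hold even when the selection region is known. The upper bounds allow an unknown region from any class of finite VC dimension.

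## 1 Introduction

Under hard selection, a unit is recorded only if its measurements lie in a region $B$. Inside $B$, the log-density changes by a constant. Qiu et al. (2026) build a causal discovery method, CHess, on the resulting invariance of the score and its Jacobian. They report that estimation becomes difficult under severe truncation, and they call for better estimators.

How much can a better estimator achieve? Even with the number of *retained* samples held fixed, a thin region carries little information about derivatives across it. For Gaussian parameter estimation, this is known to cost a power of $1/\rho$ (Vári-Kakas and Wiedmer, 2026). Causal discovery has a discrete target, but a wrong graph comes with several free functions with which to imitate the data. We are not aware of earlier bounds in $\rho$ for this problem.

**Contribution.** We construct reversed ANMs that imitate a given model along a curve, up to an error of third or fourth order (Section 4). We prove that, generically, no competitor and no measurable region can exceed fourth order, however many variables there are. An estimator attains the resulting exponents (Section 5). The worst case already occurs for $Y=\sin X+N$ with standard Gaussian $X$ and $N$ (Section 6).

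| Task | Sufficient | Necessary |
|---|---|---|
| Score, to fixed accuracy | $\rho^{-2}$ | not studied here |
| Hessian, to fixed accuracy | $\rho^{-4}$ | not studied here |
| Graph: linear non-Gaussian | $\rho^{-6}$ | $\rho^{-6}$, if there is an edge |
| Graph: nonlinear Gaussian | $\rho^{-6}$ | $\rho^{-6}$, if there is a visible root edge |
| Graph: general, no blind point | $\rho^{-6}$ | $\rho^{-6}$, if there is a visible root edge |
| Graph: general, with a blind point | $\rho^{-8}$ | $\rho^{-8}$ |

*Table 1: Retained samples for a generic model under worst-case selection. Upper bounds omit a factor $\rho^{-o(1)}$. Root edges and blind points are defined in Section 4.1.*

## 2 Preliminaries and Problem Setup

**Models.** An ANM $P$ on a DAG $G_P$ has equations
$$X_i=f_i(X_{\mathrm{PA}_i})+N_i,\qquad i=1,\dots,d,$$
with independent noises of densities $e^{\nu_i}$. We assume that $f_i$ and $\nu_i$ are $C^\infty$, that $f_i$ depends on each parent, that $f_i=0$ at sources, and that $\nu_i''<0$ at non-sources. Write $r_i=x_i-f_i(x)$. We consider three families.

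- **General:** there is no further restriction.
- **Gaussian:** non-source noises are Gaussian, while source laws are unrestricted.
- **Linear:** every $f_i$ is linear and every $\nu_i''$ is negative.

Fix a window $K=[-R,R]^d$. A *bounded class* $\mathcal M$ consists of the models of one family, on all DAGs, that satisfy the following for given constants $L,M_0,M_1,\dots$, with $J=[-R-L,R+L]$:

- $|f_i|\le L$ on $K$;
- $\|f_i\|_{C^s(K)}\le M_s$ and $\|\nu_i\|_{C^s(J)}\le M_s$ for every $s$;
- $\nu_i''\le-1/L$ on $J$ at non-sources.

Any finitely many models of a family lie in one such class. Positive constants $C,\kappa$ may depend on $P,\mathcal M,d,R$, but not on $\rho$ or $B$.

**Hard selection.** We observe $n$ independent samples from $P_B=P(\cdot\mid B)$, where $B\subseteq K$ has positive volume. The region belongs to a class $\mathcal B$ of VC dimension at most $V\ge1$, with the usual measurability conventions.

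**Sample complexity.** A procedure reports a set of directed edges. It is *sound* if, under every $Q_B$ with $Q\in\mathcal M$ and $B\in\mathcal B$, it reports only edges of $G_Q$ with probability at least $0.9$.

Let $n(\rho)$ be the least sample size at which some sound procedure reports exactly $G_P$, with probability at least $0.9$, under every $P_B$ with $B\in\mathcal B$ and $P(B)\ge\rho$. The *selection exponent* of $P$ within a family is
$$e(P)=\sup_{\mathcal M\ni P,\ \mathcal B}\ \limsup_{\rho\to0}\frac{\log n(\rho)}{\log(1/\rho)}.$$

**Genericity.** Start from any model of the family and perturb it as follows.

- Outside the linear family, add to each non-source mechanism a polynomial of degree at most four in its parents.
- To each $\nu_i$ that is not required to be Gaussian, add $\chi$ times a polynomial of degree at most four without constant term, and renormalize.

Here $\chi$ is a smooth, compactly supported cutoff that equals one near all residuals $r_i(x)$, $x\in K$. If the vector $\theta$ of all coefficients lies in a small ball, the family and graph are unchanged. A property is *generic* if, for every starting model, it holds for Lebesgue-almost every such $\theta$.

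> *What is the selection exponent of a generic ANM?*

## 3 The Limits of Score Preservation

### 3.1 Revisiting Sink Identification

Let $\ell(x,y)$ be a log-density, with subscripts denoting derivatives. If $Y\to X$, then $\ell=\tilde\xi(y)+\tilde\nu(x-g(y))$. Consequently
$$I(\ell):=\ell_{xx}\ell_{xxy}-\ell_{xy}\ell_{xxx}\tag{1}$$
vanishes identically. This identity is due to Hoyer et al. (2008). For a generic model $X\to Y$ it fails, and the failure remains visible at the population level after selection.

### 3.2 When Identifiability Is Expensive

**Example 1.** Let $X$ have density proportional to $\exp(-3x/2-3e^{-x/2})$. Let $Y=X/2+N$ with standard Gumbel noise. Up to a constant,
$$\ell(x,y)=-x-y-3e^{-x/2}-e^{x/2-y}.$$
Exchanging the coordinates gives a linear non-Gaussian model with the opposite arrow, and
$$\ell(x,y)-\ell(y,x)=e^{(x+y)/2}\big(e^{-x/2}-e^{-y/2}\big)^3.$$
The band $\{|x-y|\le\rho\}\cap K$ has probability of order $\rho$. On it, the log-likelihood ratio is $O(\rho^3)$. Distinguishing the two arrows therefore takes $\Omega(\rho^{-6})$ retained samples.

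The symmetry of this example is inessential, and its exponent is not the worst one.

## 4 The Cost of Hard Selection

### 4.1 Intuition and Definitions

**Intuition: four free functions.** A reversed model has three free functions, $\tilde\xi$, $\tilde\nu$ and $g$. Along a curve, they can match the true log-density and two transverse derivatives. Selection supplies a fourth free function, namely the curve itself. Choosing it inside $\{I=0\}$ matches one more derivative.

**Definition 1 (Root edges and blind points).** An edge $j\to c$ is a *root edge* if $j$ is a source and the only parent of $c$. Let $\ell(x,y)$ be the log-density of $(X_j,X_c)$. The edge is *visible* if $\ell_{xx}<0$ somewhere in $[-R,R]^2$. A *blind point* is a point of this square at which $\ell_{xx}<0$ and $I(\ell)=0$.

Every DAG with one source and at least two nodes has a root edge. Root edges are visible once $R$ is large, because the integrable function $x\mapsto e^{\ell(x,y)}$ cannot be log-convex on $\mathbb R$.

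For the upper bounds, let $A$ be an ancestral set of nodes, and let $\ell^A=\sum_{i\in A}\nu_i(r_i)$ on $K_A=[-R,R]^A$. For $j\in A$, put
$$h=\ell^A_{jj},\qquad t=\ell^A_{jjj},\qquad I_a=h\,\ell^A_{jja}-t\,\ell^A_{ja}\quad(a\in A).$$
If $j$ has parents but no child in $A$, then $\ell^A_j=\nu_j'(r_j)$. The following *certificate* $T$ then vanishes identically.

| Family | Order $k$ | Certificate $T$ |
|---|---|---|
| Linear | 3 | $(h\nabla\ell^A_{ja}-\ell^A_{ja}\nabla h)_a$ |
| Gaussian | 3 | $\nabla h$ |
| General | 3 | $(I_a)_a$ |
| General | 4 | $(I_a,\nabla I_a)_a$ |

**Definition 2 (Regularity).** A model is *$k$-regular* in its family if:

- **(R1)** $\int_K(|\partial_af_i|+|\partial_a^2f_i|)^{-4/3}<\infty$ for every edge $a\to i$;
- **(R2)** $\int_{K_A\cap\{h\le-\lambda\}}|T|^{-4/3}<\infty$ for the certificate of order $k$, every $\lambda>0$, every ancestral $A$, and every $j$ with a child in $A$.

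### 4.2 Main Results

**Theorem 1 (Selection exponents).** *Fix $d\ge2$ and the window. A generic model $P$ with at least one edge satisfies the following.*

*(a) In the linear family, $e(P)=6$.*

*(b) In the Gaussian family, $e(P)\le6$, with equality if there is a visible root edge.*

*(c) In the general family, $e(P)=8$ if some root edge has a blind point. Otherwise $e(P)\le6$, with equality if there is a visible root edge.*

*In each listed case of equality, there are a single model $Q$ in the family, with an edge reversed, and nested regions $B_\rho$ such that $P(B_\rho),Q(B_\rho)\ge\rho$. Testing $P_{B_\rho}$ against $Q_{B_\rho}$ requires $\kappa\rho^{-e(P)}$ samples for all small $\rho$.*

The lower bounds rest on the next construction. Call a smooth curve $\Gamma$ *admissible* at $z\in\Gamma$ if $\ell_{xx}(z)<0$ and both $y$ and $\ell_x$ have nonzero derivative along $\Gamma$ at $z$.

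**Proposition 1 (Reversal along a curve).** *If $\Gamma$ is admissible at $z$, there is an ANM $Y\to X$ whose log-density satisfies*
$$\tilde\ell-\ell=\mathrm{const}+O\big(\operatorname{dist}(\cdot,\Gamma)^3\big)\quad\text{near }z.$$

*(i) If $\ell_{xy}/\ell_{xx}$ is a nonzero constant on $\Gamma$ and $\nabla^2\ell(z)$ is negative definite, the model can be chosen in the linear family.*

*(ii) If $\ell_{xx}$ is constant on $\Gamma$, it can be chosen in the Gaussian family.*

*(iii) If $I(\ell)=0$ on $\Gamma$, the error is $O(\operatorname{dist}(\cdot,\Gamma)^4)$.*

The converse places no geometric restriction on the regions.

**Proposition 2 (Separation).** *Let $P\in\mathcal M$ be $k$-regular, with $k\in\{3,4\}$. For every $Q\in\mathcal M$ whose graph omits a directed edge of $G_P$, and all measurable $B,B'\subseteq K$ of positive volume,*
$$\mathrm{TV}(P_B,Q_{B'})\ge\kappa\,P(B)^k.$$

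**Proof sketch.** There is a common ancestral set $A$ on which the two log-densities differ in their first $k$ derivatives. We cannot simply marginalize to $A$, because the selected marginal contains the unknown factor $P(B\mid x_A)$. Later mechanisms may also cancel the discrepancy.

We therefore compare two copies of the model that are independent on $A$ and share all later noises. Their log-likelihood ratios on $A$ are within $\delta$ of each other with probability $O(\delta^{2/k})$. Each later node shrinks the gap by a factor $u$ or more with probability $O(u)$. Since $2/k<1$, the exponent survives every step.

**Proposition 3 (Generic regularity).** *Generic models of the linear and Gaussian families are 3-regular. A generic model of the general family is 4-regular, and it is 3-regular if no root edge has a blind point.*

Full proofs are in Appendix A. The lower bounds of Theorem 1 are deduced in Appendix A.2. Its upper bounds follow from Propositions 3 and 4.

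## 5 Estimation

Choose $N(\varepsilon)$ models whose log-densities form a smallest $\varepsilon$-net of $\mathcal M$ in the supremum norm on $K$. Choose $\varepsilon$ to minimize, within a factor of two,
$$\varepsilon_n=C\Big(\varepsilon+\sqrt{(V+\log N(\varepsilon))/n}\Big),$$
where $C$ is a large absolute constant. The procedure has three steps.

1. Compute the minimum-distance density estimate $\widehat P$ among the net models truncated to regions in $\mathcal B$.
2. Call $Q\in\mathcal M$ plausible if $\mathrm{TV}(Q_{B'},\widehat P)\le\varepsilon_n$ for some $B'\in\mathcal B$.
3. Report the edges common to all plausible models, or no edges if no model is plausible.

It uses no knowledge of $P$, $B$ or $\rho$.

**Proposition 4 (Attaining the exponents).** *The procedure is sound. Suppose that $P\in\mathcal M$, $B\in\mathcal B$ and $P(B)\ge\rho$, and that for some integer $s\ge1$,*
$$n\ge C_s\,\rho^{-2k}\big(V+\rho^{-kd/s}\big).$$
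*Then each of the following holds with probability at least $0.9$.*

*(a) If $k\in\{3,4\}$ and $P$ is $k$-regular, the procedure reports $G_P$.*

*(b) If $k\in\{1,2\}$, the derivatives of orders $1,\dots,k$ of the fitted log-density are within $\zeta$ of the true ones, outside a set of $P_B$-probability $\zeta$. Here $\zeta>0$ is fixed, and $C_s$ depends on it.*

Since $s$ is arbitrary, $\rho^{-2k-o(1)}$ samples suffice. If $\mathcal M$ is replaced by a finite list of $N$ models, the same proof gives $O(\rho^{-2k}(V+\log N))$. The two-point lower bounds are therefore sharp up to constants.

## 6 Examples

Take $R\ge1$.

**Example 2 (The cost of an unknown noise family).** Let $Y=\sin X+N$ with independent standard Gaussian $X$ and $N$. Put $r=y-\sin x$. Then
$$\ell_{xx}=-1-\cos^2x-r\sin x,\qquad \nabla\ell_{xx}=\big((3\sin x-r)\cos x,\,-\sin x\big),$$
$$I(\ell)=y-2\sin x\cos^2x.$$
Condition (R1) holds and $\partial_yI=1$, so the model is 4-regular. On the curve $y=2\sin x\cos^2x$ we have $\ell_x=-x+\frac14\sin4x$. At $x=\pi/4$, we find $\ell_{xx}=-3/2$, $dy/dx=-1/\sqrt2$ and $d\ell_x/dx=-2$. The curve is admissible there, so **$e(P)=8$ in the general family**.

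The zeros of $\nabla\ell_{xx}$ are nondegenerate, so the same model is 3-regular in the Gaussian family. The level curve of $\ell_{xx}$ through $(0,1/2)$ is admissible. Hence **$e(P)=6$ in the Gaussian family**. For this model, not knowing the noise family costs a factor $\rho^{-2+o(1)}$.

Since $\nabla I\ne0$, blind points persist under small perturbations. Exponent 8 thus occurs for a positive-measure set of perturbations on every DAG with a root edge.

**Example 3 (Gumbel noise).** Take any linear model with at least one edge, standard Gumbel noises, and weights of modulus below one. Since $\nu'''$ never vanishes, (5) below gives 3-regularity. The two derivatives in (2) equal $-1-a$ and $1-a$, which are nonzero. Hence $e(P)=6$ in the linear family.

**Example 4 (Genericity is needed).** Let $X$ have density proportional to $\exp(-x^2/2-x^{2m})$ with $m\ge2$, and let $Y=X+N$ with Gaussian noise. Up to a constant, its log-density differs by $x^{2m}$ from that of a reversible linear Gaussian model. The bands $|x|\le C\rho$ give $e(P)\ge4m$.

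## 7 Conclusion

Hard selection preserves the score, but the graph depends on derivatives that a thin region hides. For generic models, the worst-case cost is $\rho^{-8+o(1)}$ retained samples, or $\rho^{-6+o(1)}$ under linearity or Gaussian noise. No improvement in score estimation can lower these exponents.

**Limitations and Future Work.** The bounds concern the worst region of a given probability inside a fixed window, and particular regions can be much easier. The upper bounds assume log-concave non-source noise, their constants depend on $d$, and the estimator is not computationally efficient. For nonlinear models without a visible root edge, we prove only $e(P)\le6$.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Near $z$, write $\Gamma$ as $x=\gamma(y)$ and put $\sigma(y)=\ell_x(\gamma(y),y)$. Admissibility gives $\sigma'\ne0$. Choose $g$ with
$$g'(y)=-(\ell_{xy}/\ell_{xx})(\gamma(y),y),$$
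and set $v=\gamma-g$. On $\Gamma$ we have $\sigma'=\gamma'\ell_{xx}+\ell_{xy}=v'\ell_{xx}$. Thus $v$ is locally invertible, and we may define
$$\tilde\nu'(v(y))=\sigma(y),\qquad \tilde\xi(y)=\ell(\gamma(y),y)-\tilde\nu(v(y)).$$
It follows that $\tilde\nu''(v(y))=\sigma'/v'=\ell_{xx}<0$.

Let $\tilde\ell=\tilde\xi(y)+\tilde\nu(x-g(y))$ and $\Lambda=\tilde\ell-\ell$. By construction, $\Lambda=\Lambda_x=\Lambda_{xx}=0$ on $\Gamma$. Hence $\Lambda=(x-\gamma(y))^3\varphi$ with $\varphi$ smooth. On $\Gamma$ the two Hessians agree, $\Lambda_{xxx}=6\varphi$, and $\Lambda_{xxy}=-6\varphi\gamma'$. Therefore
$$0=I(\tilde\ell)=I(\ell)-6\varphi\sigma'\quad\text{on }\Gamma.$$
In case (iii), $\varphi$ vanishes on $\Gamma$, which gives the fourth-order bound.

After shrinking their intervals of definition, extend the three functions smoothly to $\mathbb R$. Keep $g$ nonconstant and $\tilde\nu''$ negative. Make $\tilde\nu''$ and $\tilde\xi''$ negative constants outside a bounded set. Both exponentials are then integrable, and normalization adds a constant to $\Lambda$.

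In case (ii), $\tilde\nu$ is already quadratic, and we keep it so. In case (i), take $g$ linear. Then $\tilde\xi''\tilde\nu''=\det\nabla^2\ell>0$ at $z$, so $\tilde\xi''$ can also be kept negative. ∎

### A.2 Proof of the Lower Bounds in Theorem 1

**From a curve to a testing bound.** Suppose Proposition 1 applies to a root edge at an interior point $z=(x_0,y_0)$, with error of order $k$. Obtain $Q$ by replacing the factor $e^\ell$ with $e^{\tilde\ell}$ and keeping all other equations. Let $B_\rho$ be the part of $K$ where
$$|y-y_0|\le\kappa,\qquad |x-\gamma(y)|\le C\rho.$$
Both densities are bounded below on $K$. For large $C$ and small $\rho$, both models therefore give $B_\rho$ probability at least $\rho$. These sets are nested, so their VC dimension is one.

The log-likelihood ratio of the selected laws is uniformly $O(\rho^k)$. Their $\chi^2$ divergence, and hence their KL divergence, is $O(\rho^{2k})$. By Pinsker's inequality, their $n$-fold products are within total variation $C\sqrt n\rho^k$.

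A sound procedure that succeeds at $P$ reports the edge with probability at least $0.9$ under $P_{B_\rho}$ and at most $0.1$ under $Q_{B_\rho}$. Thus $n\ge\kappa\rho^{-2k}$. It remains to find the curves.

**Linear family.** In a topological order, take an edge $j\to c$ whose endpoints are closest. No node between them is a child of $j$, so we may move $j$ immediately before $c$. Let $a$ be the edge weight, and put $x=r_j$ and $y=r_c+ar_j$. Then $x-x_j$ and $y-x_c$ are linear functions of earlier coordinates.

Nodes $j,c$ contribute $\ell(x,y)=\xi(x)+\nu(y-ax)$, where $\xi=\nu_j$ and $\nu=\nu_c$. Its Hessian is negative definite. Replacing it by a reversed linear model gives a linear ANM with $c\to j$, so the preceding argument applies at the origin.

The ratio $\ell_{xy}/\ell_{xx}$ is a nonzero function of $\xi''(x)/\nu''(r_c)$. Put $\alpha=\xi'''/\xi''$ and $\beta=\nu'''/\nu''$, evaluated at zero. The level curve through the origin has tangent $(dx,dr_c)=(\beta,\alpha)$, along which
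$$dy=\alpha+a\beta,\qquad d\ell_x=\xi''\beta-a\nu''\alpha.\tag{2}$$
Both expressions are affine in $\xi'''(0)$ with nonzero slope. They are generically nonzero, and Proposition 1(i) applies.

**Gaussian family.** The Jacobian determinant of $(\ell_x,\ell_{xx})$ is $I(\ell)$. A level curve of $\ell_{xx}$ is therefore admissible wherever $\ell_{xx}<0$, $\ell_{xxx}\ne0$ and $I(\ell)\ne0$. In the coordinates of A.4, the last two conditions fail on a null set of parameters at any fixed point with $\ell_{xx}<0$. Generically they hold at all such rational points, and visibility supplies an interior one. Apply Proposition 1(ii).

**General family.** At a point with $\ell_{xx}<0$, all but at most two line directions are admissible. This gives $e(P)\ge6$. If there is a blind point, Lemma 2 below and Proposition 1(iii) give $e(P)\ge8$. ∎

### A.3 Proof of Proposition 2

**Lemma 1.** *Let $\Lambda$ have derivatives of orders $1,\dots,k+1$ bounded by $M$ on a cube $K$. Put*
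$$w(x)=\max_{1\le i\le k,\ |v|=1}|\partial_v^i\Lambda(x)|.$$
*For every $\zeta\ge0$ and every Borel $E\subset\mathbb R$ of positive measure,*
$$\operatorname{vol}\{x\in K:w>\zeta,\ \Lambda\in E\}\le C|E|^{1/k}\int_{K\cap\{w>\zeta/3\}}w^{-1-1/k},$$
*where $C$ depends only on $K,k,M$.*

*Proof.* We use the classical sublevel estimate (Carbery et al., 1999): if $|\phi^{(i)}|\ge b$ on an interval, then $|\{|\phi|\le u\}|\le C_i(u/b)^{1/i}$ there. Under the same hypothesis, it implies
$$|\phi^{-1}(E)|\le C_i'(|E|/b)^{1/i}.\tag{3}$$
For $i=1$, (3) is immediate. For $i\ge2$, the set $\{|\phi'|\le u\}$ has length at most $C(u/b)^{1/(i-1)}$. By Rolle's theorem, $\phi$ takes each value at most $i$ times, so the rest of $\phi^{-1}(E)$ has length at most $i|E|/u$. Take $u=b^{1/i}|E|^{1-1/i}$.

Let $C_0$ be a common Lipschitz constant of the derivatives defining $w$, with $2C_0\operatorname{diam}K>\sup w$. Consider the maximal dyadic subcubes $S$ whose center $x_S$ and diameter $\Delta$ satisfy $2C_0\Delta\le w(x_S)$. They have disjoint interiors and cover $\{w>0\}$. By maximality, $w(x_S)\le5C_0\Delta$. On $S$, the function $w$ lies between $w(x_S)/2$ and $3w(x_S)/2$.

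The derivative $\partial_v^i\Lambda$ attaining $w(x_S)$ has modulus at least $C_0\Delta$ throughout $S$. Applying (3) along lines parallel to $v$ gives
$$\frac{\operatorname{vol}(S\cap\Lambda^{-1}E)}{\operatorname{vol}S}\le C\min\Big\{1,\frac{|E|}{\Delta^{i+1}}\Big\}^{1/i}\le C\Big(\frac{|E|}{\Delta^{k+1}}\Big)^{1/k}.$$
Sum over the cubes that meet $\{w>\zeta\}$. On each of them, $w>\zeta/3$ and $w\asymp\Delta$. ∎

We now prove the proposition. Tildes refer to $Q$, and all constants are uniform in $Q\in\mathcal M$.

**Step 1: locate the discrepancy.** Number the nodes in a topological order of $G_Q$. Let $j$ be the largest index that has either a $P$-child of smaller index or a $P$-parent that is not a $Q$-parent. The omitted edge ensures that $j$ exists.

By maximality, $A=\{1,\dots,j\}$ is ancestral in both graphs. Moreover, for $i>j$, every $P$-parent of $i$ is a $Q$-parent. For $i\ge j$, let $\Lambda_i$ be the log-likelihood ratio of $Q$ to $P$ on the first $i$ coordinates. Define $w$ from $\Lambda_j$ as in Lemma 1. We claim that $\int_{K_A}w^{-4/3}\le C$. There are three cases.

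1. *Node $j$ has no $P$-child in $A$.* Then it has a $P$-parent $a$ that is not a $Q$-parent, and $\partial_a\partial_j\Lambda_j=\nu_j''\,\partial_af_j$.
2. *Node $j$ has a $P$-child in $A$ and is a source of $G_Q$.* Let $c$ be its last child in $A$ in a topological order of $G_P$. Only the factor of $c$ involves both $j$ and $c$. Hence $\partial_j\partial_c\Lambda_j=\nu_c''\,\partial_jf_c$.
3. *Node $j$ has a $P$-child in $A$ and has a $Q$-parent.* Then $\tilde h\le-1/L$ and $\tilde T=0$.

In the first two cases, some edge $a\to i$ satisfies $\partial_a\partial_i\Lambda_j=\nu_i''\partial_af_i$. Differentiating again gives
$$\partial_a^2\partial_i\Lambda_j=\nu_i''\partial_a^2f_i-\nu_i'''(\partial_af_i)^2.$$
Thus $w\ge\kappa(|\partial_af_i|+|\partial_a^2f_i|)$, and (R1) proves the claim.

In the third case, $w\ge1/(2L)$ wherever $h>-1/(2L)$. Also $|T|=|T-\tilde T|\le Cw$, because $T$ is a polynomial in bounded derivatives of orders $2,\dots,k$. Now (R2) proves the claim.

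In particular, $\{w=0\}$ is null. Since $w$ and the density of $P$ are bounded on the window, and $1+1/k\le4/3$, Lemma 1 yields
$$P(X_A\in K_A,\ \Lambda_j\in E)\le C|E|^{1/k}.\tag{4}$$

**Step 2: take two copies.** Generate $X,X'\sim P$ with independent noises on $A$ and shared noises $N_i$ for $i>j$. Put $D_i=\Lambda_i(X)-\Lambda_i(X')$. Let $W_i$ be the event that the first $i$ coordinates of both copies lie in $[-R,R]$.

Partition $\mathbb R$ into intervals of length $\delta$. Let $m_1\ge m_2\ge\cdots$ be their masses under the measure on the left of (4). Applying (4) to the union of the $l$ heaviest intervals gives $lm_l\le C(l\delta)^{1/k}$. Since $k\ge3$,
$$\Pr(W_j,\ |D_j|\le\delta)\le3\sum_lm_l^2\le C\delta^{2/k}\sum_ll^{-2+2/k}\le C\delta^{2/k}.$$

**Step 3: add the later nodes.** Fix $i>j$. Condition on the earlier coordinates of both copies, and suppose that $W_{i-1}$ holds. Put $b=(f_i-\tilde f_i)(X)$ and $b'=(f_i-\tilde f_i)(X')$. The terms $\nu_i(N_i)$ cancel, so
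$$D_i=D_{i-1}+\psi(N_i),\qquad \psi(u)=\tilde\nu_i(u+b)-\tilde\nu_i(u+b').$$
If $i$ is a source of $G_Q$, it is also a source of $G_P$, and $\psi=0$. Otherwise, $W_i$ restricts $N_i$ to an interval on which both arguments of $\tilde\nu_i$ lie in $J$. On that interval,
$$|\psi|\le M_1|b-b'|,\qquad|\psi'|\ge|b-b'|/L.$$
Suppose $\delta\le|D_{i-1}|/2$. The event $|D_i|\le\delta$ then requires $|b-b'|\ge|D_{i-1}|/(2M_1)$. It therefore confines $N_i$ to an interval of length at most $4LM_1\delta/|D_{i-1}|$, on which its density is bounded.

In all cases, the conditional probability of $W_i\cap\{|D_i|\le\delta\}$ is at most $C\min\{1,\delta/|D_{i-1}|\}$. By induction on $i$,
$$\Pr(W_i,\ |D_i|\le\delta)\le C\int_0^1\Pr(W_{i-1},\ |D_{i-1}|\le\delta/u)\,du\le C\delta^{2/k},$$
because $\int_0^1u^{-2/k}\,du<\infty$.

**Step 4: return to one copy.** The two copies are independent and identically distributed given the shared noises. By Jensen's inequality, for every $b_0\in\mathbb R$,
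$$P(X\in K,\ |\Lambda_d-b_0|\le\delta)^2\le\Pr(W_d,\ |D_d|\le2\delta)\le C\delta^{2/k}.$$

Let $\tau=\mathrm{TV}(P_B,Q_{B'})$. We may assume $\tau\le1/8$. On $B$, the ratio of the selected densities is $U=\mathbf 1_{B'}e^{\Lambda_d-b_0}$ for a constant $b_0$, and $\mathbb E_{P_B}|U-1|\le2\tau$. By Markov's inequality, $|U-1|\le4\tau$ with $P_B$-probability at least $1/2$. On this event, $|\Lambda_d-b_0|\le8\tau$. Hence $P(B)/2\le C\tau^{1/k}$. ∎

### A.4 Proof of Proposition 3

**Coordinates.** Fix $x\in K$. Replace $\theta$ by the derivatives of orders $0,\dots,4$ of the perturbed mechanisms at $x$, together with the derivatives of orders $1,\dots,4$ of the perturbed $\nu_i$ at $r_i(x)$. This change of variables is injective and block triangular, with constant nonzero Jacobian. Its image is bounded uniformly in $x$, and the non-source $\nu_i''$ stay bounded away from zero.

By Fubini's theorem, it suffices to bound the integral of each integrand in Definition 2 over these coordinates, uniformly in $x$. Only countably many values of $\lambda$ are needed. We use
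$$(|T_1|+|T_2|)^{-4/3}\le|T_1|^{-2/3}|T_2|^{-2/3},\qquad \sup_b\int_{-C}^C|\beta u+b|^{-2/3}\,du\le C'|\beta|^{-2/3}.$$

For (R1), both derivatives are coordinates in the nonlinear families. In the linear family, $\partial_af_i$ is a nonzero constant.

For (R2), let $c$ be the last child of $j$ in $A$ in a topological order. Then
$$\ell^A_{jc}=-\nu_c''\partial_jf_c,\qquad \ell^A_{jjc}=\nu_c'''(\partial_jf_c)^2-\nu_c''\partial_j^2f_c.$$

**Linear family.** Let $a=\partial_jf_c$. Expand $h\nabla\ell^A_{jc}-\ell^A_{jc}\nabla h$ in the basis $(\nabla r_i)_{i\in A}$. Its $j$- and $c$-coefficients are $a\nu_c''\nu_j'''$ and $-a\nu_c'''(h-a^2\nu_c'')$. Since $h-a^2\nu_c''\le\nu_j''<0$,
$$|T|\ge\kappa\big(|\nu_j'''(r_j)|+|\nu_c'''(r_c)|\big).\tag{5}$$
Both terms are coordinates, which proves the bound.

**Gaussian family.** The component $T_1=\ell^A_{jjc}$ is a fixed nonzero multiple of the coordinate $\partial_j^2f_c$. The component $T_2=t$ is affine in $\partial_j^3f_c$ with slope $-\nu_c'(r_c)$. This slope is in turn affine in the coordinate $f_c(x)$, with fixed nonzero coefficient. Integrate over $\partial_j^3f_c$, then $\partial_j^2f_c$, then $f_c(x)$.

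**General family.** With sums over the children of $j$ in $A$,
$$h=\nu_j''+\sum_i\big[\nu_i''(\partial_jf_i)^2-\nu_i'\partial_j^2f_i\big],$$
$$t=\nu_j'''+\sum_i\big[-\nu_i'''(\partial_jf_i)^3+3\nu_i''\partial_jf_i\,\partial_j^2f_i-\nu_i'\partial_j^3f_i\big].$$
We may therefore use $(h,t)$ as coordinates in place of $(\nu_j'',\nu_j''')$, with unit Jacobian. The same substitution is available in the Gaussian family when $j$ is a source.

The component $T_1=I_c$ is now affine in $u=\partial_j^2f_c$. Its slope $-h\nu_c''$ is bounded away from zero on $\{h\le-\lambda\}$. Take the first applicable row below, counting only children in $A$.

| Case | $T_2$ | Coordinate $u'$ | Slope $\beta$ of $T_2$ in $u'$ |
|---|---|---|---|
| A child $i$ has a parent $a\ne j$ | $I_a$ | $\partial_j^2\partial_af_i$ | $-h\nu_i'$ |
| There is a second child $a$ | $I_a$ | $\partial_j^2f_a$ | $-h\nu_a''$ |
| Node $j$ has a parent $a$ | $I_a$ | $\partial_j^3f_c$ | $-h\nu_c'\,\partial_af_j$ |
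| None of these, so $j\to c$ is a root edge | $\partial_jI_c$ | $\nu_j''''$ | $\nu_c''\,\partial_jf_c$ |

The third row uses $I_a=-\partial_af_j\,(h\nu_j'''-t\nu_j'')$. The fourth uses $\partial_jI_c=h\ell^A_{jjjc}-\ell^A_{jc}\ell^A_{jjjj}$.

In every row, $T_2$ is affine in $u'$, the component $T_1$ does not involve $u'$, and $\beta$ involves neither $u$ nor $u'$. Up to factors bounded away from zero, $\beta$ is a product of at most two distinct coordinates. Hence $|\beta|^{-2/3}$ is integrable. Integrating over $u'$, then $u$, then the remaining coordinates proves generic 4-regularity.

Only the last row needs the certificate of order four. In that row, $I_c$ is the bivariate expression (1) for the root edge. If there is no blind point, $I_c$ has no zero on the compact set $K_A\cap\{h\le-\lambda\}$. Then (R2) holds at order three as well. ∎

**Lemma 2.** *Generically in the general family, if a root edge has a blind point, then $\{I=0\}$ is an admissible curve at some interior point of $[-R,R]^2$.*

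*Proof.* Write $\ell=\xi(x)+\nu(r)$ with $r=y-f(x)$, and let $z$ range over a small open neighborhood of the square. In the coordinates above, $\partial I/\partial f''=-h\nu''$. Hence
$$Z=\{(z,\theta):h<0,\ I=0\}$$
is a smooth hypersurface, parametrized by $z$ and the coordinates other than $f''$.

Apply Sard's theorem to the projection $Z\to\theta$, and to its restrictions over the sides and corners of the square. For almost every $\theta$, the set $\{h<0,\ I=0\}$ is a curve on which $\nabla I\ne0$. It crosses the sides transversally and avoids the corners. If it meets the square, it therefore contains an interior arc.

Admissibility means that $\nabla I$ is parallel to neither $\nabla y$ nor $\nabla\ell_x$. Differentiating (1) gives
$$\nabla I=\nu''f'\,\xi''''\,\nabla x+f'^2(h-\nu''f'^2)\,\nu''''\,\nabla r+\text{terms free of }\xi''''\text{ and }\nu''''.$$
For almost all values of the other coordinates, this is an invertible affine function of $(\xi'''',\nu'''')$. The two forbidden directions do not depend on these two coordinates. Thus the non-admissible points form a null subset of $Z$.

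Where $\nabla I\ne0$, the hypersurface has charts consisting of $\theta$ and one coordinate of $z$. Apply Fubini's theorem in countably many such charts. For almost every $\theta$, almost every point of the arc is admissible. ∎

### A.5 Proof of Proposition 4

We use two standard results.

- Suppose the sets $\{f>g\}$, for $f,g$ in a class $\mathcal F$ of densities, have VC dimension at most $V'\ge1$. The minimum-distance estimate $\hat f\in\mathcal F$ of a density $f_0$ satisfies $\mathbb E\|\hat f-f_0\|_1\le3\inf_{f\in\mathcal F}\|f-f_0\|_1+C\sqrt{V'/n}$ (Devroye and Lugosi, 2001).
- A bounded subset of $C^s(K)$ has $\log N(\varepsilon)\le C_s\varepsilon^{-d/s}$ in the supremum norm (Kolmogorov and Tikhomirov, 1959).

For net densities $q,q'$ truncated to $B_1,B_2\in\mathcal B$, the comparison set has the form
$$(B_1\setminus B_2)\cup\big(B_1\cap B_2\cap\{q/q'>b\}\big).$$
By Sauer's lemma, such sets induce at most $N(\varepsilon)^2(m+1)(em/V)^{2V}$ patterns on $m\ge V$ points. Hence $V'=O(V+\log N(\varepsilon))$.

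Some net model, truncated to the true region $B$, is within $O(\varepsilon)$ of $P_B$ in total variation. By Markov's inequality, $\mathrm{TV}(\widehat P,P_B)\le\varepsilon_n$ with probability at least $0.9$. On this event the true model is plausible, which proves soundness. The entropy bound gives
$$\varepsilon_n\le C_sn^{-s/(2s+d)}+C\sqrt{V/n}.$$
With a large enough constant, the stated sample size makes $\varepsilon_n/\rho^k$ as small as required. We work on the event above.

(a) Every plausible model has a truncation within $2\varepsilon_n$ of $P_B$. By Proposition 2, its graph contains $G_P$. Since $P$ is itself plausible, the common edges are exactly those of $G_P$.

(b) Let $\Lambda$ be the difference between the fitted and true log-densities before truncation. As in Step 4, $|\Lambda-b_0|\le8\varepsilon_n/\zeta$ outside a set of $P_B$-probability $\zeta/2$. By Lemma 1, the remaining points with $w>\zeta$ have $P_B$-probability at most $C_\zeta\varepsilon_n^{1/k}/\rho\le\zeta/2$. ∎

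## Appendix B: Related Works

**Causal discovery.** Hoyer et al. (2008) derive the identity behind (1), and Peters et al. (2014) extend ANM identifiability to many variables. Those arguments ask whether the identity holds everywhere. Here, a zero along a single curve changes the sample exponent. The Gaussian certificate is the differential form of the sink criterion of Rolland et al. (2022). Zhang et al. (2016) study outcome-dependent selection, and Qiu et al. (2026) study hard selection. Neither gives rates in the retained fraction.

**Truncated statistics.** Daskalakis et al. (2018) show that a Gaussian cannot be learned under an arbitrary unknown truncation. Kontonis et al. (2019) obtain sample bounds for regions of bounded VC dimension. Daskalakis et al. (2021) use anti-concentration to bound the distortion of total variation under conditioning by $(d/\rho)^{O(m)}$, for polynomial log-densities of degree $m$. This is the closest precursor of Proposition 2, whose exponent is sharp and requires no bound on degree. Vári-Kakas and Wiedmer (2026, Section 4.3) use a short interval to prove a polynomial lower bound in $1/\rho$ for a Gaussian variance. Our bands extend that idea to curves along which an entire reversed ANM can be fitted.

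**Techniques.** The two-copy argument in A.3 is a form of Cauchy–Schwarz decoupling, as used by Costello et al. (2006). Its one-step estimate parallels a small-ball bound of Ranade and Sahai (2017, Lemma 3.7). Lemma 1 combines the classical sublevel estimate with a Whitney decomposition.
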